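# Nonnegative Weights Are Optimal Among Tractable Predictive Prescriptions

Claude

*Autonomous unpublished manuscript*

Bertsimas and Kallus turn predictions into decisions by reweighting past scenarios and solving the reweighted stochastic program. Nonnegative weights keep that program convex, but the most accurate predictors often use negative weights. We show that, under the planted clique conjecture, no efficient method of any kind can recover the lost accuracy. Suppose that expected costs, as functions of the covariates, lie in a given convex symmetric class up to a small tolerance. For two-stage linear programs, the best worst-case regret attainable in polynomial time then equals, within absolute constants, the smallest sum of bias and standard deviation over *nonnegative* weights. A reweighted program with a ridge term attains it. The same formula without the sign constraint governs prediction. The hard problems can have far fewer decision variables than observations, and unlimited computation can then do much better. For example, with $d_x$ covariates the optimal polynomial-time rate is $N^{-2/(d_x+4)}$ however many derivatives beyond two the expected costs have. For nearly linear expected costs, polynomially many observations determine a good decision that no polynomial-time method finds. When the number of decision variables is large relative to the sample size, we also prove that nonnegative weights are optimal for general convex costs, with no computational assumption.

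## 1. Introduction

A contextual decision problem has three ingredients:

a) Past observations $(x^1,y^1),\dots,(x^N,y^N)$ of covariates $X\in\mathcal X$ and of an uncertain quantity $Y$.

b) A decision $z\in\mathcal Z\subset\mathbb R^{d_z}$ with cost $c(z;Y)$, taken once $X=x$ is known.

c) A predictive model, meaning some knowledge of how $C(z|x)=\mathbb E[c(z;Y)\mid X=x]$ varies with $x$.

Bertsimas and Kallus (2020) proposed to extract weights $w_i=w_{N,i}(x)$ from a regression method and to prescribe

$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\ \sum_{i=1}^N w_i\,c(z;y^i).\tag{1}$$

Their tractability theorem requires $w\ge0$, and for this reason they truncate the weights of local linear regression at zero. Yet negative weights are the means by which least squares, local polynomials and kernel ridge regression extrapolate and exploit smoothness.

This leaves a basic question about their framework. Is (1) with nonnegative weights only a convenience, which a better algorithm could do without? Or does it mark the limit of how much of a good prediction can be turned into a decision?

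We show that it marks the limit. Our contributions are the following.

a) We determine the polynomial-time minimax regret for two-stage linear programs, up to absolute constants. This holds for every convex symmetric model with a small tolerance, every configuration of past covariates and every query (Theorems 1 and 3). The answer is a one-sided modulus of continuity $\omega_+(x)$.

b) The optimum is attained by (1) with a ridge term and nonnegative weights that depend on neither the responses nor the cost function. The lower bound applies to all efficient procedures, including response-dependent weights, trained decision rules and generative models.

c) For general convex costs in sufficiently high dimension, the same characterization holds among all procedures, efficient or not (Theorem 4).

d) We exhibit a polynomial gap between the statistical and the computational rate for smooth models (Theorem 5), and a superpolynomial gap for nearly linear models (Theorem 6).

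The lower bounds in Theorems 3, 5 and 6 assume the planted clique conjecture. Everything else is unconditional. The upper bounds use standard arguments, and the new content is that they cannot be improved efficiently.

### 1.1. An Illustrative Example

Take a random graph with a hidden clique $K$ of size $k$. A decision $z$ spreads $k$ units over the vertices, at most one unit on each. Let $u(z)$ be the fraction of the $k$ units placed on $K$. In Section 7 we write down, from the graph alone, a small linear program whose value $U(z)$ satisfies

$$u(z)\le U(z)\le u(z)+\eta\qquad\text{for every feasible }z,$$

where $\eta$ is polynomially small in the number of vertices.

Let the cost be $U(z)/2$ at $x=0$, zero at $x=1$, and $-u(z)/2$ at $x=2$. For every $z$ this is within $\eta/2$ of an affine function of $x$. Suppose that we have data at $x=0$ and $x=1$ and must decide at $x=2$.

Prediction is easy. The extrapolation weights $(-1,2)$ give the cost of any proposed decision to within $\eta/2$, in polynomial time. The true objective at $x=2$ is even linear. Nevertheless, any decision with $u(z)\ge1/4$ reveals the clique, and the data contain nothing beyond the graph.

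The example rests on an asymmetry. A convex cost can penalize a direction without revealing it, whereas a convex cost that rewards a direction exposes it through its subgradients. Thus only observations at which a decision actually paid off help an efficient method to find that decision. By duality, this one-sided information is exactly a sign constraint on the weights.

### 1.2. Relevant Literature

Reweighted stochastic programs appear in Hannah et al. (2010) and were developed in general by Bertsimas and Kallus (2020). Later weights come from forests trained on costs (Kallus and Mao 2023) and from reproducing kernels (Bertsimas and Koduri 2022), where negative weights are again truncated. Besbes et al. (2023) compute the exact worst-case regret of weighted newsvendor policies.

The closest work is Hong et al. (2026), who describe a dilemma between convexity and statistical efficiency. They prove that nonnegative covariate-based weights have regret at least of order $N^{-4/(d_x+4)}$ on a scalar quadratic problem, however smooth it is. That result limits one family of methods, and they propose generative models as an alternative. Our bounds limit every efficient method and are matched by upper bounds.

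Donoho (1994) showed that linear estimators are nearly minimax for a linear functional over a convex symmetric class in Gaussian noise, with risk given by a modulus of continuity. We borrow this duality. Our main theorem is a counterpart for decisions under a computational constraint.

Our upper bound for nonnegative weights is the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2009). Theorem 4 adapts the maxima over random sets of nearly orthogonal vectors that Feldman (2016) used against empirical risk minimization.

Approximately convex functions can be minimized efficiently if the error is small relative to the dimension (Belloni et al. 2015). Oracle lower bounds are known for larger errors (Singer and Vondrák 2015, Risteski and Li 2016). Rosenfeld et al. (2022) prove hardness of online extrapolation when the extrapolated loss may be nonconvex. In our problems, the scenarios and the target are all convex, and the program is given explicitly.

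Planted clique reductions for statistical problems were introduced by Berthet and Rigollet (2013). Our recovery of a clique from a fractional vector is in the spirit of Hazan and Krauthgamer (2011).

## 2. From a Predictive Model to a Prescription

In this section we describe the setting and the guarantees that weights provide. Proofs are in the Supplement. We write $\|\cdot\|$ for the Euclidean norm and $a_\pm=\max\{\pm a,0\}$.

### 2.1. Problems and Models

A *problem* consists of a feasible set, a cost function and conditional laws $\mu_{Y|x}$. Given $x^1,\dots,x^N$, the responses $y^i\sim\mu_{Y|x^i}$ are independent. The covariates are fixed until Section 4. The *regret* of a prescription at the query $x$ is

$$\mathbb E\,C(\hat z_N(x)|x)-\min_{z\in\mathcal Z}C(z|x).$$

ASSUMPTION 1 (**Costs**). *The set $\mathcal Z$ is compact, convex and contained in $\{\|z\|\le R\}$. For every $y$ that can occur, $c(\cdot;y)$ is convex and $(1/R)$-Lipschitz on $\mathcal Z$, and $|c(z;y)|\le1$.*

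DEFINITION 1. A *model* is a convex set $\mathcal F=-\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$ that contains the constant $1$. A problem *conforms* to $\mathcal F$ if it satisfies Assumption 1 and $C(z|\cdot)\in\mathcal F$ for every $z\in\mathcal Z$. The model has *tolerance* $\tau\in(0,1]$ if it contains every measurable function bounded by $\tau$.

Smoothness, additivity, linearity in given features and bounds on a kernel norm all define models. The worst-case bias of weights $w$ at $x$ is

$$B(w)=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^Nw_if(x^i)-f(x)\Big|.$$

For fixed $z$, the sum $\sum_iw_ic(z;y^i)$ predicts $C(z|x)$ with mean absolute error at most $B(w)+\|w\|$. We therefore define

$$\omega_\pm(x)=\min_{w\in\mathbb R^N}\{B(w)+\|w\|\},\qquad \omega_+(x)=\min_{w\ge0}\{B(w)+\|w\|\}.\tag{2}$$

LEMMA 1 (**Duality**). *For every model,*

$$\omega_\pm(x)=\sup\Big\{-f(x):f\in\mathcal F,\ \sum_if(x^i)^2\le1\Big\},\qquad \omega_+(x)=\sup\Big\{-f(x):f\in\mathcal F,\ \sum_if_-(x^i)^2\le1\Big\}.$$

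The first expression is Donoho's modulus. The second counts only the observations at which $f$ is negative. Constant functions show that $N^{-1/2}\le\omega_+(x)\le1$. The two moduli agree if $\mathcal F$ is closed under $f\mapsto f_-$, as a Lipschitz class is.

Tolerance expresses that a model need not hold exactly. Any model acquires tolerance $\tau$ if we add the functions bounded by $1$ that are uniformly within $\tau$ of it. This raises $\omega_+(x)$ by at most $3\tau$, because optimal nonnegative weights sum to at most $2$. The case of interest is $\tau\ll\omega_+(x)$.

### 2.2. Nonnegative Weights

For $w\ge0$ and $\lambda>0$, consider

$$\hat z_N(x)=\arg\min_{z\in\mathcal Z}\ \sum_{i=1}^Nw_i\,c(z;y^i)+\frac{\lambda\|z\|^2}{2R^2}.\tag{3}$$

THEOREM 1 (**Nonnegative Weights**). *On every problem conforming to $\mathcal F$, the regret of (3) is at most*

$$2B(w)+\lambda/2+2\|w\|^2/\lambda .$$

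*In particular, there are rational $w\ge0$ and $\lambda$, with $O(\log 2N)$ bits per entry and depending only on $\mathcal F$, the covariates and $x$, for which the regret is at most $3\,\omega_+(x)$.*

### 2.3. Signed Weights

With signed weights, (1) is in general nonconvex. A global minimizer has the following guarantee.

THEOREM 2 (**Signed Weights**). *There is an absolute constant $\kappa$ such that, for all $w\in\mathbb R^N$ and every problem conforming to $\mathcal F$, the regret of (1) is at most $2B(w)+\kappa\sqrt{d_z}\,\|w\|$.*

When data are plentiful relative to $d_z$, the small bias of signed weights is thus statistically available for decisions. The question is whether it is available efficiently.

## 3. Optimality of Nonnegative Weights

### 3.1. Tractability

A *two-stage linear program* is a problem in which $\mathcal Z$ is a polytope and

$$c(z;y)=\min_s\{y^{T}(z,s):(z,s)\in\mathcal Q\}\tag{4}$$

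for a polyhedron $\mathcal Q$. Its *description* consists of $R^2$ and the rational inequalities defining $\mathcal Z$ and $\mathcal Q$. Its *length* is the number of bits needed for the description and one scenario $y$. A procedure receives the description and $y^1,\dots,y^N$, and returns a feasible decision.

DEFINITION 2. A procedure has *size* at most $T$ if it computes its decision by a Boolean circuit with at most $T$ gates. The circuit may be random, and it may depend in any measurable way on the model, the covariates and the query.

A polynomial-time algorithm has size polynomial in $N$ and the length. The definition also allows unlimited preprocessing of the model and the covariates. The prescription of Theorem 1 has polynomial size, because under (4) it is a convex quadratic program (Kozlov et al. 1980).

In the planted clique problem, $K$ is a uniformly random set of $k=\lfloor n^{1/3}\rfloor$ out of $n$ vertices. All pairs within $K$ are joined. Every other pair is joined independently with probability $1/2$.

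ASSUMPTION 2 (**Planted Clique**). *For every $\alpha$ and all sufficiently large $n$, no circuit with at most $n^\alpha$ gates recovers $K$ from the graph with probability at least $1/2$.*

This is the circuit form of a conjecture going back to Jerrum (1992). Known polynomial-time algorithms need $k$ of order $\sqrt n$ (Alon et al. 1998), and Barak et al. (2019) give evidence that this is necessary.

### 3.2. Optimality Among Tractable Procedures

The following is our main result.

THEOREM 3 (**Optimality in Polynomial Time**). *Suppose Assumption 2 holds. For every $\alpha$ there is $n_0$, depending only on $\alpha$, with the following property.*

*Let $\mathcal F$ be any model with tolerance $\tau$. Let $N$, the covariates and the query $x$ be arbitrary, write $\omega=\omega_+(x)$, and let $n\ge\max\{n_0,\tau^{-7}\}$ be an integer. Then there is a finite family of two-stage linear programs conforming to $\mathcal F$, with*

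$$d_z\le25\,n/\omega^2$$

*and length at most a fixed polynomial in $n/\omega$, on which every procedure of size at most $n^\alpha$ has worst-case regret at least $\omega/48$.*

To apply the theorem, fix any $\delta>0$ and take $n=\lceil\max\{N^\delta,\tau^{-7}\}\rceil$. Since $\omega\ge N^{-1/2}$, any given polynomial-time algorithm has size at most $n^\alpha$ on this family, for some fixed $\alpha$. For large $N$ its worst-case regret is therefore at least $\omega_+(x)/48$, while (3) guarantees $3\,\omega_+(x)$.

The dimension of the hard problems is polynomial in $1/\tau$ and $1/\omega$, times an arbitrarily small power of $N$. The exponents depend neither on the model nor on the number of covariates. The dimension can therefore be far below $N$, which is where Theorem 2 is useful.

The theorem also says which weights to use. For the unit ball of a reproducing kernel Hilbert space, for instance, minimizing $B(w)^2+\|w\|^2$ gives the kernel ridge weights. The optimal repair of their negative entries, up to constants, is to solve that same quadratic program subject to $w\ge0$.

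### 3.3. Optimality Without Limits on Computation

If the dimension may grow linearly with $N$, and costs need not have a short description, then Assumption 2 is unnecessary.

THEOREM 4 (**Unlimited Computation**). *Let $\mathcal F$ have tolerance $\tau$, let the covariates and query be arbitrary, and write $\omega=\omega_+(x)$. There is a finite family of problems conforming to $\mathcal F$, with a common feasible set, a common piecewise linear cost function and*

$$d_z=O\big(N\tau^{-4}\omega^{-2}\log(2/\tau)\big),$$

*on which every procedure has worst-case regret at least $\omega/48$.*

## 4. The Price of Tractability

We now let the covariates be iid and compare efficient with unrestricted procedures in two standard models. Regret includes the expectation over $x^1,\dots,x^N$.

### 4.1. Smooth Expected Costs

Let $X$ be uniform on $[0,1]^{d_x}$. For an integer $\beta$, let $\mathcal F_\beta$ consist of the functions whose partial derivatives of orders $0,\dots,\beta$ are continuous and bounded by $1$. No tolerance is added. The *average regret* is the regret integrated over a uniform query.

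THEOREM 5 (**Smooth Models**). *Fix $d_x\ge1$ and $\beta\ge3$. The following hold with a constant $\kappa$ that depends only on $d_x$ and $\beta$.*

1. *Prescription (3) with naïve kernel weights has average regret at most $\kappa N^{-2/(d_x+4)}$ on every problem conforming to $\mathcal F_\beta$.*

2. *Suppose Assumption 2 holds. For every $\alpha$ and all large $N$, there is a finite family of two-stage linear programs conforming to $\mathcal F_\beta$, with length polynomial in $N$ and $d_z\le\kappa N^{(7\beta-10)/(d_x+4)}$, on which every procedure of size at most $N^\alpha$ has worst-case average regret at least $\kappa^{-1}N^{-2/(d_x+4)}$.*

3. *Prescription (1) with suitable signed weights has average regret at most $\kappa(d_z/N)^{\beta/(2\beta+d_x)}$ on every problem conforming to $\mathcal F_\beta$.*

At the dimension in part 2, the rate in part 3 is polynomially faster whenever $d_x>\beta(7\beta-10)/(\beta-2)$. For $\beta=3$ this means $d_x\ge34$. The ratio of the two exponents tends to $\beta/2$ as $d_x$ grows.

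### 4.2. Nearly Linear Expected Costs

Let $X$ be uniform on $\{-1,1\}^{d_x}$. Let $\mathcal F$ consist of the functions bounded by $1$ that are uniformly within $1/d_x$ of an affine function. Fix any query $x\in\{-1,1\}^{d_x}$.

THEOREM 6 (**Nearly Linear Models**).

1. *Prescription (1) with $w_i=(1+x^Tx^i)/N$ has regret $O\big(d_x^{-1/2}+\sqrt{d_xd_z/N}\big)$ on every problem conforming to $\mathcal F$.*

2. *Suppose Assumption 2 holds. For every $\alpha$ and all large $d_x$, there is a finite family of two-stage linear programs conforming to $\mathcal F$, with $d_z=d_x^7$ and length polynomial in $d_x$, on which every procedure of size at most $d_x^\alpha$ has worst-case regret at least $1/24$, for every $N\le e^{d_x/8}/5$.*

Thus $N=d_x^9$ observations suffice for vanishing regret in this dimension, but no polynomial amount of data and computation does.

## 5. Concluding Remarks

Reweighting past scenarios with nonnegative weights is optimal among tractable methods, up to a ridge term and constant factors. The difference between what can be predicted and what can be efficiently prescribed is the sign constraint in (2).

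The results have two limits of scope. First, the model constrains only expected costs. Further knowledge, such as smooth conditional densities, or special structure, such as costs linear in $z$, may permit better efficient methods. Second, we have not determined the smallest dimension at which hardness begins. Some growth is necessary, since in fixed dimension (1) can be solved approximately by grid search.

# Supplement

## 6. Proofs of the Guarantees for Weighted Prescriptions

*Proof of Lemma 1.* Let $\Phi$ be the closure of $\{(f(x),f(x^1),\dots,f(x^N)):f\in\mathcal F\}$. It is compact, convex and symmetric, so

$$B(w)+\|w\|=\max_{\phi\in\Phi,\ \|s\|\le1}\Big\{-\phi_0+\sum_iw_i(\phi_i+s_i)\Big\}.$$

The maximization is over a compact convex set, so the minimax theorem lets us exchange it with the infimum over $w\ge0$. That infimum is $-\phi_0$ if $\phi_i+s_i\ge0$ for all $i$, and $-\infty$ otherwise. A suitable $s$ exists exactly when $\sum_i(\phi_i)_-^2\le1$.

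Taking the closure does not change the supremum, since an approximating $f$ can be multiplied by a factor close to $1$ to restore the constraint. For unrestricted $w$ the condition becomes $\phi_i+s_i=0$ for all $i$. □

*Proof of Theorem 1.* Write $\hat z$ for the solution of (3), and $\hat z^{(i)}$ for the solution when $y^i$ is replaced by an independent copy. Both objectives are $(\lambda/R^2)$-strongly convex, and their difference is $(2w_i/R)$-Lipschitz. Hence $\|\hat z-\hat z^{(i)}\|\le2w_iR/\lambda$. Since $\hat z^{(i)}$ has the law of $\hat z$ and is independent of $y^i$,

$$\mathbb E\big[C(\hat z|x^i)-c(\hat z;y^i)\big]=\mathbb E\big[c(\hat z^{(i)};y^i)-c(\hat z;y^i)\big]\le2w_i/\lambda .$$

Multiply by $w_i$ and sum. Then compare $\hat z$, in the objective of (3), with a minimizer $z^*$ of $C(\cdot|x)$. This gives

$$\mathbb E\sum_iw_iC(\hat z|x^i)\le\sum_iw_iC(z^*|x^i)+\lambda/2+2\|w\|^2/\lambda .$$

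The first claim follows because $|\sum_iw_iC(z|x^i)-C(z|x)|\le B(w)$ for every $z$.

For the second claim, round the entries of a nonnegative minimizer in (2) up to positive multiples of $1/(100N^2)$. This increases $B(w)+\|w\|$ by at most $1/(50N)\le\omega_+(x)/50$. Any $\lambda\in[2\|w\|,4\|w\|]$ then gives regret at most $2.5\,(B(w)+\|w\|)\le3\,\omega_+(x)$. □

LEMMA 2. *Under Assumption 1, if the pairs $(w_i,y^i)$ are independent and the weights are bounded, then for an absolute constant $\kappa$,*

$$\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_i\big(w_ic(z;y^i)-\mathbb E[w_ic(z;y^i)]\big)\Big|\le\kappa\sqrt{d_z}\;\mathbb E\|w\|.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_z|\sum_i\epsilon_iw_ic(z;y^i)|$, where the $\epsilon_i$ are independent random signs. Given the data, this process has mean absolute value at most $\|w\|$ at each point, and its increments are sub-Gaussian with scale $\|w\|\,\|z-z'\|/R$. For $t\le1$, the set $\mathcal Z$ is covered by $(3/t)^{d_z}$ balls of radius $tR$. Dudley's entropy bound gives the claim. □

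*Proof of Theorem 2.* The regret of (1) is at most twice the expected uniform distance between its objective and $C(\cdot|x)$. The bias contributes at most $B(w)$ to this distance, and Lemma 2 bounds the rest. □

*Proof of Theorem 5, parts 1 and 3.* Write $d=d_x$. Implied constants depend only on $d$ and $\beta$.

For part 1, let $h=N^{-1/(d+4)}$ and let $\nu$ be the number of covariates within distance $h$ of $x$. Give each of them weight $1/\nu$, and take $\lambda\in[2\nu^{-1/2},4\nu^{-1/2}]$. If $\nu=0$, return any decision.

For $\nu\ge1$, Taylor's theorem gives $B(w)=O\big(h^2+\|\sum_iw_i(x^i-x)\|\big)$. If $x$ is at least $h$ from the boundary, then given $\nu$ the selected differences $x^i-x$ are iid and centered, so the last norm has mean at most $h\nu^{-1/2}$. The other queries have total measure $O(h)$ and bias $O(h)$. Finally, $\nu$ is binomial with mean of order $Nh^d$, so

$$\mathbb P(\nu=0)+\mathbb E[\nu^{-1/2};\nu\ge1]=O\big((Nh^d)^{-1/2}\big)=O(h^2).$$

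Theorem 1 now gives average regret $O(h^2)$.

For part 3, we may assume $d_z\le N$. Partition the unit cube into cubes of side $h=1/\lceil(N/d_z)^{1/(2\beta+d)}\rceil$. Let $\Pi(x,x')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $\beta$. It is $O(h^{-d})$, and it vanishes unless $x$ and $x'$ lie in the same cube.

Take $w_i=\Pi(x,x^i)/N$. The kernel reproduces Taylor polynomials, so the mean of the objective of (1) is $C(z|x)+O(h^\beta)$, uniformly in $z$. Also $\mathbb E\|w\|=O((Nh^d)^{-1/2})$. By Lemma 2 the regret is $O\big(h^\beta+\sqrt{d_z/(Nh^d)}\big)$, as claimed. □

*Proof of Theorem 6, part 1.* For affine $g$ we have $\mathbb E[(1+x^TX)g(X)]=g(x)$. Moreover $\mathbb E(1+x^TX)^2=d_x+1$. So the mean of the objective is uniformly within $(1+\sqrt{d_x+1})/d_x$ of $C(z|x)$, and $\mathbb E\|w\|\le\sqrt{(d_x+1)/N}$. Apply Lemma 2. □

## 7. Hiding a Decision in a Linear Program

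Throughout this section,

$$k=\lfloor n^{1/3}\rfloor,\qquad D=\lceil4\sqrt{k\log n}\rceil+1,\qquad\eta=2D/k,\qquad\Delta=\Big\{z\in[0,1]^n:\sum_iz_i\le k\Big\}.$$

We take $n$ large enough that $\eta\le n^{-1/7}$ and $34D<k$. Every point of $\Delta$ has norm at most $\sqrt k$.

### 7.1. One Graph

Represent a graph with planted clique $K$ by the symmetric matrix $H$ with entries $+1$ on the diagonal and on edges, and $-1$ elsewhere. Call $(H,K)$ *typical* if

$$|(H\mathbf 1_K)_i|\le D\quad\text{for all }i\notin K,\tag{5}$$

$$|g^THg'|\le Dk\quad\text{for all }g,g'\in\Delta\text{ such that }g\text{ vanishes on }K.\tag{6}$$

LEMMA 3. *A planted pair is typical with probability $1-o(1)$.*

*Proof.* By Hoeffding's inequality, (5) fails with probability at most $2ne^{-D^2/(2k)}\le2n^{-7}$.

By bilinearity, it suffices to check (6) at vertices of the polytopes involved. These are $g=\mathbf 1_S$ and $g'=\mathbf 1_{S'}$ with $|S|,|S'|\le k$ and $S\cap K=\emptyset$. The diagonal of $H$ contributes at most $k$. The remainder is a sum of independent random signs with coefficients in $\{1,2\}$, whose squares total at most $2k^2$. It exceeds $(D-1)k$ in absolute value with probability at most $2e^{-(D-1)^2/4}\le2n^{-4k}$. There are at most $(n+1)^{2k}$ pairs $(S,S')$. □

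For $z\in\Delta$, define

$$u_K(z)=\frac{\mathbf 1_K^Tz}{k},\qquad U_H(z)=\max\Big\{\frac{g^Tz}{k}:\ g\in\Delta,\ \ kg\le Hg+D\mathbf 1\Big\}.$$

The function $U_H$ depends only on the graph. It is convex and $k^{-1/2}$-Lipschitz, with values in $[0,1]$. By linear programming duality it is a recourse cost:

$$kU_H(z)=\min\big\{ks_0+\mathbf 1^Ts'+D\mathbf 1^Ts'':\ s_0\mathbf 1+s'+(kI-H)s''\ge z,\ \ s_0,s',s''\ge0\big\}.\tag{7}$$

LEMMA 4. *Let $(H,K)$ be typical.*

1. *For all $z\in\Delta$, we have $u_K(z)\le U_H(z)\le u_K(z)+\eta$.*

2. *Given $H$ and any rational $z\in\Delta$ with $u_K(z)\ge1/4$, the clique $K$ can be computed in polynomial time.*

*Proof.* We have $(H\mathbf 1_K)_i=k$ for $i\in K$. Together with (5), this makes $g=\mathbf 1_K$ feasible and gives the lower bound. For any feasible $g$, (6) gives

$$g^Tz\le\sum_{i\in K}z_i+\frac1k\sum_{i\notin K}z_i\big((Hg)_i+D\big)\le k\,u_K(z)+2D,$$

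which is the upper bound.

For part 2, let $S$ index the $k$ largest entries of $Hz$. Then $\sum_{i\in K\setminus S}(Hz)_i\le\sum_{i\in S\setminus K}(Hz)_i$. By (6), the right side is at most $Dk$. On the left, the coordinates of $z$ inside $K$ contribute at least $|K\setminus S|\,k/4$. Those outside $K$ contribute at least $-Dk$, by (6) and the symmetry of $H$. Hence $|K\setminus S|\le8D$.

It follows that $H\mathbf 1_S$ differs from $H\mathbf 1_K$ by at most $16D$ in each entry. By (5) and $34D<k$, we conclude that $K=\{i:(H\mathbf 1_S)_i\ge k/2\}$. □

### 7.2. Many Graphs and Occasional Rewards

A scenario that rewards the hidden decision discloses it. To control how fast this happens, we split the hidden decision among many independent graphs.

Let $m$ be a perfect square. A *bank* consists of $m$ independent planted pairs $(H_j,K_j)$, each conditioned to be typical. For $z=(z_1,\dots,z_m)\in\Delta^m$, put

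$$u(z)=\frac1m\sum_ju_{K_j}(z_j),\qquad U(z)=\frac1m\sum_jU_{H_j}(z_j).$$

Then $\|z\|\le\sqrt{mk}$, the function $U$ is $(mk)^{-1/2}$-Lipschitz, and $0\le U-u\le\eta$. At $z=(\mathbf 1_{K_j})_j$, both $u$ and $U$ attain their maximum value $1$.

A *reward of size* $b\in[0,1/2]$ is the following random linear function $L$. Let $\ell=\max\{1,\lceil2b\sqrt m\rceil\}$, so that $\ell\le\sqrt m$. With probability $2b\sqrt m/\ell$, draw a uniformly random set $J$ of $\ell^2$ blocks and put

$$L(z)=\frac1{2\ell\sqrt m}\sum_{j\in J}u_{K_j}(z_j).$$

We then say that the blocks in $J$ are *disclosed*. With the remaining probability, put $L=0$.

The function $L$ takes values in $[0,1/2]$ and is $\frac12(mk)^{-1/2}$-Lipschitz. A given block is disclosed with probability $(2b\sqrt m/\ell)(\ell^2/m)$. Therefore

$$\mathbb EL(z)=b\,u(z),\qquad\mathbb P(\text{block }j\text{ is disclosed})=\frac{2b\ell}{\sqrt m}\le4b^2+\frac{2b}{\sqrt m}.\tag{8}$$

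The quadratic term in (8) is the source of the sum of squares in Lemma 1.

LEMMA 5. *Suppose Assumption 2 holds, and let $n$ be large enough, depending only on $\alpha$. Consider an experiment in which a bank is drawn and a procedure of size at most $n^\alpha$ returns $\hat z\in\Delta^m$. Suppose that:*

1. *All other randomness, including the choice of circuit and of disclosed blocks, is independent of the bank.*

2. *The input depends on the bank only through the cliques of disclosed blocks and the entries of $H_1,\dots,H_m$, which occupy fixed positions in the description.*

3. *Each block is disclosed with total probability at most $1/5$.*

*Then $\mathbb E\,u(\hat z)\le3/4$.*

*Proof.* Suppose not. Then some block $j$ has $\mathbb E[1-u_{K_j}(\hat z_j)]<1/4$. Let $E$ be the event that $j$ is not disclosed. Since $\mathbb P(E)\ge4/5$, Markov's inequality gives

$$\mathbb P\big(u_{K_j}(\hat z_j)<1/4\ \big|\ E\big)\le\frac{1/4}{(4/5)(3/4)}=\frac5{12}.$$

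The pair $(H_j,K_j)$ is independent of all remaining randomness, and that randomness determines $E$. By averaging, we can fix the remaining randomness, within $E$, so that $u_{K_j}(\hat z_j)\ge1/4$ still has probability at least $7/12$.

The circuit is now fixed, as is all of its input except the entries of $H_j$. Append the algorithm of Lemma 4. The result is a circuit of size polynomial in $n+n^\alpha$ that recovers the clique of a random typical pair with probability at least $7/12$. By Lemma 3, its success probability for an unconditioned planted pair is at least $7/12-o(1)$. This contradicts Assumption 2. □

## 8. Proofs of the Lower Bounds

In each proof we bound the regret averaged over a random member of a finite family. This is a lower bound on the worst-case regret.

### 8.1. The Basic Family

Let $\mathcal F$ have tolerance $\tau\ge\eta$. Let $f$ satisfy $2f\in\mathcal F$ and $f(x)<0$ at the query $x$. Given a bank, take $\mathcal Z=\Delta^m$ and $R^2=mk$. At a covariate $x'$, draw a Bernoulli variable $\sigma$ with mean $2f_+(x')$ and a reward $L$ of size $f_-(x')$. The cost is

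$$c(z;y)=\tfrac\sigma2\,U(z)-L(z).\tag{9}$$

By (7), this is a two-stage linear program of length polynomial in $mn$. The graphs enter only its constraints, and the scenario $y$ involves only the cliques of disclosed blocks. Assumption 1 holds by Section 7.2.

By (8), the expected cost is

$$C(z|x')=f_+(x')U(z)-f_-(x')u(z)=f(x')\,u(z)+f_+(x')\big(U(z)-u(z)\big).\tag{10}$$

As a function of $x'$, the first term on the right lies in $\frac12\mathcal F$. The second is bounded by $\tau/2$, so it also lies in $\frac12\mathcal F$. Hence the problem conforms to $\mathcal F$.

At the query we have $C(z|x)=f(x)u(z)$. The regret of a prescription $\hat z$ is therefore

$$|f(x)|\,\big(1-\mathbb E\,u(\hat z)\big).\tag{11}$$

*Proof of Theorem 3.* By Lemma 1, there is $g\in\mathcal F$ with $g(x)\le-3\omega/4$ and $\sum_ig_-(x^i)^2\le1$. Put

$$f=(g+\omega/4)/6,\qquad m=\lceil4/\omega\rceil^2\le25/\omega^2.$$

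Since $\mathcal F$ is convex and symmetric and contains the constant $1$, we have $2f\in\mathcal F$. Also $f(x)\le-\omega/12$.

Now $f_-=(g_--\omega/4)_+/6$, and $(t-\omega/4)_+\le t^2/\omega$ for every $t$. Hence

$$\sum_if_-(x^i)^2\le\frac1{36},\qquad\sum_if_-(x^i)\le\frac1{6\omega}.$$

By (8), the probability that some observation discloses a given block is at most

$$\frac19+\frac1{3\omega\sqrt m}\le\frac19+\frac1{12}<\frac15 .$$

Since $\eta\le n^{-1/7}\le\tau$, the family (9) conforms to $\mathcal F$, and $d_z=mn\le25n/\omega^2$. Lemma 5 gives $\mathbb E\,u(\hat z)\le3/4$. By (11), the regret is at least $\omega/48$. □

*Proof of Theorem 6, part 2.* Use the family (9) with $n=d_x^7$, $m=1$ and

$$f(x')=\frac13\Big(\frac12-\frac{x^Tx'}{d_x}\Big).$$

Then $2f\in\mathcal F$, $\eta\le1/d_x$ and $f(x)=-1/6$. Observation $i$ can disclose the block only if $x^Tx^i>d_x/2$. By Hoeffding's inequality this has probability at most $e^{-d_x/8}$. So Lemma 5 applies when $N\le e^{d_x/8}/5$, and (11) is at least $1/24$. □

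### 8.2. Unlimited Computation

*Proof of Theorem 4.* We keep $f$ and $m$ from the proof of Theorem 3, and replace the graphs by random lists of decoys. The integers $k$ and $n$ are chosen anew. Put

$$\theta=\tau/2,\qquad\gamma=\theta^2/2,\qquad p=\theta^3/2,\qquad V=\lceil8p^{-N}\rceil,$$

$$k=\lceil2\gamma^{-1}\log_2V\rceil,\qquad q=\lceil6/\gamma\rceil,\qquad n=kq .$$

Then $d_z=mn$ has the stated order.

*A family of nearly disjoint sets.* Split $n$ points into $k$ groups of size $q$. Form $V$ independent random sets, each containing one uniform point from every group. The intersection of two of them has a binomial size with mean at most $\gamma k/6$. By the Chernoff bound, this size reaches $\gamma k$ with probability at most $2^{-\gamma k}\le V^{-2}$. So there is a family $\mathcal K$ of $V$ sets of size $k$ whose pairwise intersections have size at most $\gamma k$. Consequently,

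$$\frac1{|I|}\sum_{K\in I}u_K(z)\le\Big(\frac1{|I|}+\gamma\Big)^{1/2}\qquad\text{for all nonempty }I\subset\mathcal K\text{ and all }z\in\Delta,\tag{12}$$

by the Cauchy–Schwarz inequality. In particular, for each $z$, fewer than $2/\theta^2$ sets have $u_K(z)>\theta$.

*The problems.* Draw $K_1,\dots,K_m$ independently and uniformly from $\mathcal K$. Each scenario now records, for every block $j$, a fresh list $\mathcal S_j\subset\mathcal K$. The list contains $K_j$, and contains each other set independently with probability $p$. In (9), replace $U_{H_j}(z_j)$ by $\max_{K\in\mathcal S_j}u_K(z_j)$.

This maximum is convex, $k^{-1/2}$-Lipschitz and at least $u_{K_j}(z_j)$. Its mean is at most

$$u_{K_j}(z_j)+\theta+2p/\theta^2=u_{K_j}(z_j)+\tau .$$

Thus (10) holds with $\mathbb EU$ in place of $U$. The problem conforms to $\mathcal F$, and (11) is unchanged.

*The posterior.* Suppose block $j$ is not disclosed. The likelihood of its $N$ lists is the same for every candidate in their intersection $I_j$, and is zero for all other candidates. So $K_j$ is uniform on $I_j$ given the data.

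The variable $|I_j|-1$ is binomial with parameters $V-1$ and $p^N$, independently of disclosure. Hence $\mathbb E[1/|I_j|]\le1/(Vp^N)\le1/8$. Since $\gamma\le1/8$, inequality (12) and Jensen's inequality show that $u_{K_j}(\hat z_j)$ has mean at most $1/2$, given that $j$ is not disclosed.

Therefore $\mathbb E\,u(\hat z)\le1/5+1/2<3/4$, and (11) is at least $\omega/48$. □

### 8.3. Average Regret for Smooth Models

*Proof of Theorem 5, part 2.* We must make a constant fraction of all queries hard at once, while keeping $d_z$ small and smoothness exact. We give each small cell of covariates its own bank. All banks act on the same variables, and a few additional variables select which bank is in force.

Write $d=d_x$. Implied constants depend only on $d$ and $\beta$.

*Cells.* Put

$$M=\lceil N^{1/(d+4)}\rceil,\qquad r=\frac1{4M},\qquad m=r^{-4},\qquad n=r^{-7(\beta-2)} .$$

Then $\eta\le r^{\beta-2}$. Let $\xi_a=(a-\frac12)/M$ for $a=1,\dots,M$. For $v\in\{1,\dots,M\}^d$, let $\xi_v=(\xi_{v_1},\dots,\xi_{v_d})$ and $\rho_v(x)=\|x-\xi_v\|$.

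Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the open ball of radius $2$. Put $b_v(x)=r^2\chi((x-\xi_v)/r)$. At any $x$, at most one $b_v$ is nonzero. Draw an independent bank for each $v$, with associated functions $u_v$ and $U_v$.

*Decisions.* A decision is a triple $(z/\lceil\sqrt{mk}\rceil,\,p,\,t)$. Here $z\in\Delta^m$, and $p=(p^1,\dots,p^d)$ consists of probability vectors on $\{1,\dots,M\}$. The vector $t$ is constrained to list their moments,

$$t'_l=\sum_ap^l_a\xi_a,\qquad t''_l=\sum_ap^l_a\xi_a^2 .$$

The feasible set is a polytope in the ball with $R^2=1+3d$. Its dimension is at most $d_z=mn+dM+2d=O(M^{7\beta-10})$, as required. Define the selectors

$$\pi_v=1-\sum_{l=1}^d\big(1-p^l_{v_l}\big).$$

Since $\pi_v\le\min_lp^l_{v_l}$, at most one $v$ has $\pi_v>1/2$.

*Costs.* For $s\ge0$, let

$$G_v(s)=\rho_v(x)^2\,(4\pi_v-3+s)_++r^2\,(4\pi_v-3-s)_+ .$$

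The function $s\mapsto G_v(s)+b_v(x)s$ is nondecreasing. Indeed, if $\rho_v(x)\ge r$, then the first term of $G_v$ increases at rate at least $r^2$ wherever the second decreases. If $\rho_v(x)<r$, then $b_v(x)=r^2$.

At covariate $x$, draw for each $v$ a reward $L_v$ of size $b_v(x)$ from bank $v$. The unscaled cost is

$$\sum_l\big(t''_l-2x_lt'_l\big)+\sum_v\Big[G_v\big(U_v(z)\big)+b_v(x)U_v(z)-L_v(z)\Big].\tag{13}$$

To make scenarios rational, replace each of the coefficients $x_l$, $\rho_v(x)^2$ and $b_v(x)$ by an unbiased random rounding to an adjacent multiple of $r^2$. Exact multiples are left unchanged. This preserves the monotonicity above, as well as the expectation of (13).

By monotonicity, we may replace $U_v(z)$ in (13) by a second-stage variable $s_v\ge U_v(z)$ and minimize over it. The positive parts become second-stage variables in the usual way. By (7), the result is a two-stage linear program of the form (4), with length polynomial in $N$.

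*Conformity.* For $s\in[0,1]$, the term $G_v(s)$ vanishes unless $\pi_v>1/2$. Hence

$$\sum_vG_v(U_v(z))=\max_vG_v(U_v(z)),$$

which is $O(1)$ and $O(1)$-Lipschitz in the decision. The other terms of (13) have the same properties, because $b_v$ and $L_v$ vanish for all but one $v$.

By (8), the expected cost is

$$\sum_l\big(t''_l-2x_lt'_l\big)+\sum_vG_v\big(U_v(z)\big)+\sum_vb_v(x)\big(U_v(z)-u_v(z)\big).\tag{14}$$

The first two sums form a quadratic polynomial in $x$ with $O(1)$ coefficients. The derivatives of the last sum, up to order $\beta$, are $O(\eta r^{2-\beta})=O(1)$. After dividing the cost by an integer that depends only on $d$ and $\beta$, the problem conforms to $\mathcal F_\beta$.

*Regret.* Fix a query $x$ with $\rho_v(x)\le r/10$ for some $v$. Add $\|x\|^2$ to (14), which does not affect regret. The first sum then becomes $\sum_{l,a}p^l_a(x_l-\xi_a)^2$, and every term is nonnegative.

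Consider the decision in which each $p^l$ is concentrated at $v_l$ and $z$ consists of the clique indicators of bank $v$. Its cost is $3\rho_v(x)^2\le0.03\,r^2$.

Now consider an arbitrary decision. For $a\ne v_l$ we have $|x_l-\xi_a|\ge2r$, so the first sum is at least $4r^2(1-\pi_v)$. Since $b_v(x)=r^2$, the cost is at least

$$4r^2(1-\pi_v)+r^2\big(4\pi_v-3-U_v(z)\big)+r^2\big(U_v(z)-u_v(z)\big)=r^2\big(1-u_v(z)\big).$$

The function $b_v$ is at most $r^2$ and is supported in a cell of volume $M^{-d}$. By (8), a given block of bank $v$ is therefore disclosed with probability at most

$$NM^{-d}\big(4r^4+2r^2/\sqrt m\big)=\frac{6N}{256\,M^{d+4}}<\frac15 .$$

Also $N^\alpha\le n^{\alpha(d+4)}$. For large $N$, Lemma 5 thus applies to bank $v$ and gives $\mathbb E\,u_v(\hat z)\le3/4$. The unscaled regret at $x$, averaged over the banks, is at least $0.22\,r^2$.

The queries considered fill $M^d$ disjoint balls of radius $1/(40M)$. Their total volume is a positive constant depending only on $d$. Integrating over $x$ gives average regret at least a constant times $r^2$, which is of order $N^{-2/(d+4)}$. □
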